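\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tp}{\mathsf{T}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Moduli of Schur Forms]{\bf Recovering a Matrix with Distinct Eigenvalues
from the Moduli of Its Schur Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Unitary similarity, Schur form, principal minors, phase retrieval}


\begin{abstract}
Once an ordering of the eigenvalues is fixed, the moduli of the entries of a
Schur form of a nonderogatory matrix are unitary invariants. We ask whether these
moduli, collected over all orderings, determine the matrix up to unitary
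similarity. For a unitarily indecomposable matrix with distinct eigenvalues we
prove that they do, with one exception: if all eigenvalues lie on a line, the
eigenvectors may be replaced by their complex conjugates. For any fixed set of $n$
distinct eigenvalues, two suitable orderings give the same conclusion for almost
every matrix, while for $n\ge4$ the smallest set of orderings that serves all
matrices has between $2^n/n^4$ and $2^nn^4/16$ members. An example shows that the
criterion fails for nonderogatory matrices with repeated eigenvalues.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For $A,B\in\CC^{n\times n}$ we write $A\sim B$ if $B=UAU^*$ for some unitary $U$.
A matrix is called indecomposable if it is not unitarily similar to a direct sum
of smaller matrices. It is called nonderogatory if each of its eigenspaces is
one-dimensional.

There are two classical ways to decide whether $A\sim B$. One compares invariants,
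such as the traces of words in $A$ and $A^*$ used by Specht and
Pearcy~\cite{Specht,Pearcy}. For triangular matrices that are unicellular or in
general position, one may instead use the norms of all polynomials in all leading
principal submatrices~\cite{FFGSS,FGS}.

The other reduces both matrices to Schur's triangular form. For a nonderogatory
matrix and a fixed ordering of the eigenvalues, this form is unique up to a diagonal
unitary similarity~\cite{Littlewood,FHS}. The moduli of its entries are therefore
invariants~\cite[Lemma~1.1]{Nesterenko}, and the remaining work concerns the
arguments. Futorny, Horn and Sergeichuk~\cite{FHS} normalize them along a forest.
Nesterenko~\cite{Nesterenko} points out that such a normalization is discontinuous
and replaces it by a finite canonical family.

In this paper we discard the arguments and vary the ordering instead. Each ordering
supplies a new array of moduli, and we ask whether these arrays together form a
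complete system of invariants. For matrices with distinct eigenvalues we find
exactly what they determine (Theorem~\ref{th:main} and Corollary~\ref{cor:all}). In
particular, the system is complete if no three eigenvalues are collinear. For a
fixed set of distinct eigenvalues, we then show that the least number of orderings
that serve all matrices is $2^n$ up to a polynomial factor
(Theorem~\ref{th:number}), although two suitable orderings serve almost every
matrix (Theorem~\ref{th:two}).

The closest earlier results concern principal minors. We shall see that the first
superdiagonals of the Schur forms give the principal minors of the Gram matrix of
the eigenvectors. Matrices with equal principal minors were studied by Hartfiel and
Loewy~\cite{HL,Loewy} and characterized by Chatterjee, Ghosh, Gurjar and
Raj~\cite{CGGR}. These minors can leave exponentially many candidates: if the graph
of a Hermitian matrix consists of triangles with one common vertex, each triangle
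can be conjugated separately. We show that the next two superdiagonals remove all
such partial conjugations.

Fix distinct numbers $\lambda_1,\dots,\lambda_n$, put
$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and let $\cM$ be the set
of $n\times n$ matrices with these eigenvalues. For $A\in\cM$ write
\begin{equation}
A=V\Lambda V^{-1},\qquad G=V^*V,\qquad A^\circ=\overline V\Lambda\overline V^{-1}.
\end{equation}
Unless stated otherwise, the columns of $V$ have unit length. We call $G$ the Gram
matrix of $A$. The Gram matrix of $A^\circ$ is $\overline G$, and
$A^\circ=\overline A$ if the eigenvalues are real.

An ordering $\sigma$ is a list of the indices $1,\dots,n$. Arrange the rows and
columns of $G$ and $\Lambda$ accordingly, keeping their labels, and let $G=R^*R$ be
the Cholesky factorization. Then $\Delta^\sigma=R\Lambda R^{-1}$ is a Schur form
of $A$ for this ordering. Our invariants are
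\begin{equation}
r^\sigma(A)=(r^\sigma_{ij}),\qquad r^\sigma_{ij}=|\Delta^\sigma_{ij}|,\qquad
i\text{ precedes }j\text{ in }\sigma .
\end{equation}
We write $M_{XY}$ for a submatrix, $M_X=M_{XX}$, and
$G_{I|S}=G_I-G_{IS}G_S^{-1}G_{SI}$ for a Schur complement.

\begin{lemma}\label{lem:corner}
Suppose that $\sigma$ lists first a set $S$ and then a set $I$, which begins with
$i$ and ends with $j\ne i$. Then $(r^\sigma_{ij})^2=c_{ij}(G_{I|S})$, where
\begin{equation}\label{eq:corner}
c_{ij}(H)=\frac{|(H\Lambda_IH^{-1})_{ij}|^2}{H_{ii}\,(H^{-1})_{jj}} .
\end{equation}
\end{lemma}

\textbf{Proof.} We have $H=G_{I|S}=R_I^*R_I$ and
$\Delta^\sigma_I=R_I\Lambda_IR_I^{-1}$. Since $R_I$ is upper triangular, its first
row has the entries $H_{ik}/\sqrt{H_{ii}}$, and the last column of its inverse has
the entries $(H^{-1})_{kj}/\sqrt{(H^{-1})_{jj}}$. Multiplying them gives the
formula. \qed

\medskip
The number $c_{ij}(H)$ is unchanged by $H\mapsto D^*HD$ for any invertible diagonal
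$D$, so the lemma does not require unit eigenvectors. For $I=\{i,j\}$ and
$m_S=\det G_S$, it reads
\begin{equation}\label{eq:minors}
(r^\sigma_{ij})^2=|\lambda_i-\lambda_j|^2
\left(\frac{m_{S\cup i}\,m_{S\cup j}}{m_S\,m_{S\cup\{i,j\}}}-1\right).
\end{equation}
For unit eigenvectors we have $m_S=1$ when $|S|\le1$. By induction on $|S|$, the
first superdiagonals thus determine all principal minors of $G$.

\section{Preliminary constructions}

Write $M\approx M'$ if $M'=D^*MD$ for a diagonal unitary $D$. The graph of a
Hermitian matrix $M$ has an edge $ij$ when $i\ne j$ and $M_{ij}\neq0$. We call $M$
connected if its graph is. Two matrices of $\cM$ are unitarily similar exactly when
their Gram matrices satisfy $G\approx G'$, and $A$ is indecomposable exactly when
$G$ is connected.

The product of a cycle $i_1,\dots,i_k$ of the graph is
$M_{i_1i_2}\cdots M_{i_ki_1}$. By making the entries on a spanning forest positive,
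one sees that the diagonal, the moduli and the cycle products determine $M$ up to
$\approx$. Chordless cycles suffice, since a chord splits a cycle into two shorter
ones. Call $M$ \emph{chiral} if $M\not\approx\overline M$, that is, if some
chordless cycle has a nonreal product. A triple $\{i,j,k\}$ is chiral in $M$ if its
principal submatrix is, that is, if
\begin{equation}
\tau_M(i,j,k)=\Im(M_{ij}M_{jk}M_{ki})\ne0 .
\end{equation}
Call a pair $M,M'$ \emph{coherent} if $M'\approx M$ or $M'\approx\overline M$.

Hermitian matrices with equal principal minors have equal diagonals and moduli. The
minor on the vertices of a chordless cycle then gives the real part of its product,
so the products of this cycle in the two matrices are equal or conjugate. In
particular, such a pair of order at most $3$ is coherent.

A \emph{cut} of $M$ is a partition $X\cup Y$ of the indices with $|X|,|Y|\ge2$ and
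$\operatorname{rank}M_{XY}\le1$. We need the Hermitian case of a theorem of Loewy.

\begin{theorem}[\cite{Loewy}]\label{th:loewy}
Let $M,M'$ be Hermitian matrices of order at least $4$ with equal principal minors.
If $M$ is connected and has no cut, then the pair is coherent.
\end{theorem}

Loewy's conclusion is that $M'$ is diagonally similar to $M$ or to
$M^\tp=\overline M$. Equality of moduli and connectedness allow the similarity to
be taken unitary.

Call a Hermitian matrix \emph{regular} if all its principal minors are nonzero. For
such a matrix and an index set $P$ with complement $Q$, the \emph{sweep} on $P$ is
\begin{equation}\label{eq:sweep}
M^{[P]}=\begin{bmatrix}
-M_P^{-1}&M_P^{-1}M_{PQ}\\
M_{QP}M_P^{-1}&M_Q-M_{QP}M_P^{-1}M_{PQ}
\end{bmatrix}.
\end{equation}
This is the Hermitian form of the principal pivot transform
(see~\cite{Tsatsomeros}). In the relation $y=Mx$ it replaces $(x_k,y_k)$ by
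$(y_k,-x_k)$ for $k\in P$. It satisfies the standard identities
\begin{equation}\label{eq:rules}
(M^{[P]})^{[S]}=EM^{[P\triangle S]}E,\qquad
\det(M^{[P]})_S=\pm\frac{\det M_{P\triangle S}}{\det M_P}.
\end{equation}
Here $E$ is diagonal, with $-1$ on $P\cap S$ and $1$ elsewhere, and the sign
depends only on $P$ and $S$.

Sweeps commute with complex conjugation, diagonal unitary similarity and direct
sums. By \eqref{eq:rules}, they therefore preserve regularity, connectedness,
chirality, coherence and equality of principal minors, in both directions. Also,
\begin{equation}\label{eq:restrict}
(M^{[P]})_I=(M_{I|P\setminus I})^{[P\cap I]}.
\end{equation}

\begin{lemma}\label{lem:move}
Let $M$ be regular, connected and chiral. There is a triple $t_0$ with the
following property. For every index $v$ there are triples $t_0,t_1,\dots,t_m$, each
chiral in some sweep of $M$, such that $v\in t_m$ and consecutive triples share two
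indices.
\end{lemma}

\textbf{Proof.} Take a chordless cycle with a nonreal product. If its length exceeds
$3$, sweep on one of its vertices $k$. The other vertices now form a chordless
cycle, whose product is the old one times $-1/M_{kk}$. Repeating this, we reach a
chiral triple $t_0$.

Now let $t$ be chiral in a sweep, again denoted by $M$, and let $v\notin t$. Take a
shortest path from $v$ to $t$, and let $u$ be its last vertex outside $t$. The
earlier vertices have no neighbours in $t$, so a sweep on an index of $t$ leaves the
edges of the path from $v$ to $u$ unchanged. By induction on the length of the path,
it suffices to find a triple, consisting of $u$ and two indices of $t$, that is
chiral in $M$ or in $M^{[a]}$ for some $a\in t$.

Suppose that there is none in $M$. Then $M_{uc}=0$ for some $c\in t$; otherwise,
making the three entries between $u$ and $t$ positive would make $M_t$ real. Write
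$t=\{a,b,c\}$. After a diagonal unitary similarity, $M_{\{u,a,b\}}$ and $M_{ac}$ are
real, and so $M_{bc}$ is not.

We can name $a$ and $b$ so that
\begin{equation}
M_{ua}\ne0,\qquad M_{ub}M_{aa}\ne M_{ua}M_{ab}.
\end{equation}
This is clear if $u$ has just one neighbour in $t$. If it has two and both namings
fail, then both rows of $M_{\{a,b\}}$ are multiples of $(M_{ua},M_{ub})$, contrary
to regularity. In $M^{[a]}$ the entries $(u,b)$ and $(u,c)$ are now real and
nonzero, while $(b,c)$ is nonreal. Thus $\{u,b,c\}$ is chiral there. \qed

\medskip
The next statement reduces coherence to matrices of order $4$.

\begin{theorem}\label{th:local}
Let $M,M'$ be regular matrices with equal principal minors, and let $M$ be
connected. If $(M^{[P]})_I$ and $(M'^{[P]})_I$ are coherent for every $P$ and every
$I$ with $|I|\le4$, then $M$ and $M'$ are coherent.
\end{theorem}

\textbf{Proof.} We use induction on the order, which may be assumed to be at least
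$5$. By Theorem~\ref{th:loewy}, we may also assume that $M$ has a cut $X\cup Y$,
with $M_{XY}=ab^*\ne0$. Every $2\times2$ minor of $M'_{XY}$ lies in a principal
submatrix of order $4$, so it vanishes by hypothesis. Thus $X\cup Y$ is a cut of
$M'$ too.

Choose $x\in X$ and $y\in Y$ with $M_{xy}\ne0$. Every vertex of $X$ with a neighbour
in $Y$ is adjacent to $y$, so $M_{X\cup y}$ is connected. The same holds for
$M_{Y\cup x}$. By induction, each is coherent with the corresponding submatrix of
$M'$.

Suppose that one of the two alternatives of coherence holds for both pairs.
Replacing $M'$ by $\overline{M'}$ if necessary, we have
$M'_{X\cup y}\approx M_{X\cup y}$ and $M'_{Y\cup x}\approx M_{Y\cup x}$. Scale the
two diagonal unitary matrices to agree at $x$. Since $M_{xy}\ne0$, they also agree
at $y$, and so combine into one matrix $D$. Both $M$ and $M'$ satisfy
$M_{ij}=M_{iy}M_{xj}/M_{xy}$ for $i\in X$, $j\in Y$. Hence $M'=D^*MD$.

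Otherwise both submatrices are chiral and, after interchanging $X$ and $Y$ if
necessary,
\begin{equation}\label{eq:mixed}
M'_{X\cup y}\approx M_{X\cup y},\qquad M'_{Y\cup x}\approx\overline{M_{Y\cup x}} .
\end{equation}
Lemma~\ref{lem:move} gives a triple $\{x_1,x_2,y\}\subset X\cup y$ that is chiral in
$M^{[P]}$ for some $P\subset X\cup y$. A sweep on $y$ does not affect its chirality,
so we may take $P\subset X$. In the same way, a triple
$\{y_1,y_2,x\}\subset Y\cup x$ is chiral in $M^{[Q]}$ for some $Q\subset Y$.

For any regular connected matrix $L$ with $L_{XY}=ab^*$, we have
\begin{equation}
\tau_L(i,j,k)=|b_k|^2\,\Im(\bar a_iL_{ij}a_j),\qquad i,j\in X,\quad k\in Y.
\end{equation}
A sweep on a subset of $Y$ replaces $b$ by another nonzero vector and subtracts a
real multiple of $aa^*$ from $L_X$. It therefore preserves both
$\Im(\bar a_iL_{ij}a_j)$ and the set of vertices of $X$ that have a neighbour in
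$Y$. The same is true with $X$ and $Y$ interchanged.

Put $N=M^{[P\cup Q]}$. It follows that $\tau_N(x_1,x_2,y_1)$ has the sign of
$\tau_{M^{[P]}}(x_1,x_2,y)$, and that $\tau_N(y_1,y_2,x_1)$ has the sign of
$\tau_{M^{[Q]}}(y_1,y_2,x)$. The same applies to $N'=M'^{[P\cup Q]}$. By
\eqref{eq:mixed}, the first of these nonzero signs is the same for $N$ and $N'$,
while the second is opposite. So $N$ and $N'$ are not coherent on
$\{x_1,x_2,y_1,y_2\}$, a contradiction. \qed

\section{Criterion for unitary similarity}

We now bring in the eigenvalues. An affine substitution
$\lambda_k\mapsto\alpha+\beta\lambda_k$, $\beta\ne0$, multiplies every $c_{ij}$ by
$|\beta|^2$. Collinear eigenvalues may therefore be assumed real, and for them
\begin{equation}\label{eq:real}
c_{ij}(\overline H)=c_{ij}(H).
\end{equation}

\begin{lemma}\label{lem:small}
Let $H,H'$ be positive definite matrices indexed by $I$, with equal principal
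minors. Suppose that $c_{ij}(H_J)=c_{ij}(H'_J)$ for all $J\subset I$ and all
distinct $i,j\in J$.

(i) If $|I|=3$ and $H'\not\approx H$, then the $\lambda_k$, $k\in I$, are collinear.

(ii) If $|I|=4$, then $H$ and $H'$ are coherent.
\end{lemma}

\textbf{Proof.} (i) Let $I=\{1,2,3\}$. Here $H'\approx\overline H$, and $H$ is
chiral. The numbers $w_k=H_{1k}(H^{-1})_{k3}$ sum to zero, so
$(H\Lambda_IH^{-1})_{13}=aw_2+bw_3$ with $a=\lambda_2-\lambda_1$ and
$b=\lambda_3-\lambda_1$. The equality $c_{13}(H)=c_{13}(\overline H)$ gives
\begin{equation}
0=|aw_2+bw_3|^2-|a\bar w_2+b\bar w_3|^2=-4\Im(a\bar b)\Im(w_2\bar w_3).
\end{equation}
On the other hand,
\begin{equation}
w_2\bar w_3=\frac{(H^{-1})_{33}}{\det H}
\bigl(|H_{12}H_{13}|^2-H_{11}H_{12}H_{23}H_{31}\bigr)
\end{equation}
is not real. Hence $a\bar b$ is real, as required.

(ii) Suppose that the pair is not coherent. Then one chordless cycle has a nonreal
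product that is kept on passing to $H'$, and another has a nonreal product that is
conjugated. A graph on four vertices with a chordless $4$-cycle has no other cycle,
so both are triangles. Label them $123$ and $234$, respectively.

If $H_{14}\neq0$, the products of $124$ and $134$ cannot both be kept: all triangles
through $1$ would then be kept, giving $H'\approx H$. Looking at the vertex $4$, we
see that they cannot both be conjugated either. Interchanging $2$ and $3$ if
necessary, we may assume that $124$ is kept and $134$ is conjugated.

Make the entries $(1,3)$, $(2,3)$, $(2,4)$ positive in both matrices. Then
$H_{12}=H'_{12}=x$ and $H_{34}=\overline{H'_{34}}=y$ with $x,y$ nonreal, and
$H_{14}=H'_{14}$ is real, possibly zero. Expanding the determinants, we find
\begin{equation}
0=\det H-\det H'=4\Im x\,\Im y\,(H_{14}H_{23}-H_{13}H_{24}).
\end{equation}
So the off-diagonal $2\times2$ block has rank one and positive entries. A common
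positive diagonal congruence now gives
\begin{equation}\label{eq:four}
H=\begin{bmatrix}K&ee^\tp\\ ee^\tp&L\end{bmatrix},\qquad
H'=\begin{bmatrix}K&ee^\tp\\ ee^\tp&\overline L\end{bmatrix},\qquad
e=\begin{bmatrix}1\\1\end{bmatrix},
\end{equation}
where $K$ and $L$ have nonreal off-diagonal entries. Part (i), applied to $134$ and
$234$, shows that all four eigenvalues are collinear. We take them real.

Let $(p_1,\dots,p_4)^\tp$ be the third column of $H^{-1}$, and put $s=p_3+p_4$. Then
\begin{equation}
\begin{bmatrix}p_1\\p_2\end{bmatrix}=-sK^{-1}e,\qquad
\begin{bmatrix}p_3\\p_4\end{bmatrix}
=\bigl(L-(e^\tp K^{-1}e)\,ee^\tp\bigr)^{-1}\begin{bmatrix}1\\0\end{bmatrix}.
\end{equation}
Thus $p_3>0$, while $p_4$ and $s$ are nonreal. Substitution gives
$(H\Lambda_IH^{-1})_{13}=s(u+v)$, where
\begin{equation}
u=\lambda_4-\lambda_2-(\lambda_1-\lambda_2)\frac{K_{11}(K_{22}-K_{12})}{\det K},
\qquad v=(\lambda_3-\lambda_4)\frac{p_3}{s}.
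\end{equation}
Both $u$ and $v$ are nonreal. Passing to $H'$ keeps $u$ and $p_3$ and conjugates $s$
and $v$. Since $|u+v|^2-|u+\bar v|^2=4\Im u\,\Im v\ne0$, we obtain
$c_{13}(H)\ne c_{13}(H')$, a contradiction. \qed

\begin{theorem}\label{th:main}
Let $A$ and $B$ be $n\times n$ matrices with the same $n$ distinct eigenvalues, and
let $A$ be indecomposable. The following are equivalent.

(i) $r^\sigma(A)=r^\sigma(B)$ for every ordering $\sigma$.

(ii) For every $\sigma$, these arrays agree on the first three superdiagonals.

(iii) Either $B\sim A$, or all the eigenvalues lie on one line and $B\sim A^\circ$.
\end{theorem}

\textbf{Proof.} Lemma~\ref{lem:corner} and \eqref{eq:real} show that (iii) implies
(i), and (i) contains (ii).

Assume (ii), and let $G,G'$ be the Gram matrices. By \eqref{eq:minors} they have
equal principal minors, and hence so do $G_{I|S}$ and $G'_{I|S}$. By
Lemma~\ref{lem:corner}, these two Schur complements satisfy the hypotheses of
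Lemma~\ref{lem:small} whenever $|I|\le4$, so they are coherent. Formula
\eqref{eq:restrict} and Theorem~\ref{th:local} now show that $G$ and $G'$ are
coherent.

If $G'\approx G$, then $B\sim A$. Otherwise $G'\approx\overline G$, so
$B\sim A^\circ$ and $G$ is chiral. Let $t$ be a chiral triple of some $G^{[P]}$. By
\eqref{eq:restrict}, we have $G'_{t|P\setminus t}\not\approx G_{t|P\setminus t}$, so
the eigenvalues indexed by $t$ are collinear by Lemma~\ref{lem:small}(i). Two such
triples that share two indices give the same line, because the eigenvalues are
distinct. By Lemma~\ref{lem:move}, one line contains every eigenvalue. \qed

\begin{corollary}\label{cor:all}
For arbitrary $A,B\in\cM$, conditions (i) and (ii) of Theorem~\ref{th:main} are
equivalent. They hold if and only if $B$ is obtained, up to unitary similarity, by
replacing some indecomposable summands $A_k$ of $A$, each with collinear
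eigenvalues, by $A_k^\circ$. If no three eigenvalues are collinear, they hold if and
only if $A\sim B$.
\end{corollary}

\textbf{Proof.} Under (ii), the graphs of $G$ and $G'$ coincide. Their components
correspond to the indecomposable summands. Orderings that list one component first
give (ii) for each pair of summands, so Theorem~\ref{th:main} applies to them.
Conversely, for every ordering, $R$ and $\Delta^\sigma$ split along the components,
so (i) for the summands gives (i) for $A$ and $B$. Finally, $A_k^\circ\sim A_k$ for
summands of order at most $2$. \qed

\medskip
The third superdiagonal cannot be omitted from (ii). The two matrices
\eqref{eq:four} have equal principal minors, so their Schur complements of order at
most $3$ are coherent. For real eigenvalues they therefore give the same first two
superdiagonals in every ordering, although they are not coherent.

Nor can distinct eigenvalues be replaced by the nonderogatory condition. Let
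$\CC^4=W_1\oplus W_2$ be an orthogonal sum, and take nonorthogonal bases $a_1,b_2$ of
$W_1$ and $b_1,a_2$ of $W_2$. For $|z|=1$ define a nonderogatory matrix $A_z$ by
\begin{equation}
A_za_1=0,\qquad A_za_2=za_1,\qquad A_zb_1=b_1,\qquad A_zb_2=b_2+b_1 .
\end{equation}
Its Schur bases are obtained by orthonormalizing these four vectors, with $a_1$
before $a_2$ and $b_1$ before $b_2$. They do not depend on $z$, and each of their
vectors lies in $W_1$ or $W_2$. Since $z$ only multiplies the block from $W_2$ to
$W_1$, no modulus depends on $z$.

Now let $U$ be unitary with $UA_z=A_{z'}U$. It preserves the invariant subspaces.
Since $a_1\perp a_2$ and $b_1\perp b_2$, all four vectors are eigenvectors of $U$.
By nonorthogonality $U$ is scalar on each $W_k$, and the formula for $A_zb_2$ makes
the two scalars equal. So the matrices $A_z$ are indecomposable, and no two of them
are unitarily similar.

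\section{The number of orderings}

Call a set $\Sigma$ of orderings \emph{sufficient} if, for all $A,B\in\cM$, the
equality $r^\sigma(A)=r^\sigma(B)$ for $\sigma\in\Sigma$ implies this equality for
all $\sigma$.

\begin{theorem}\label{th:number}
For any $n\ge4$ distinct eigenvalues, the least size $\nu$ of a sufficient set
satisfies
\begin{equation}
\frac{2^n}{n^4}\le\nu\le\frac{2^nn^4}{16}.
\end{equation}
The lower bound holds even if only indecomposable $A$ and $B$ are considered.
\end{theorem}

\textbf{Proof.} For each ordered quadruple of distinct indices and each set $S$
disjoint from it, choose one ordering that lists $S$ and then the quadruple. By
Lemma~\ref{lem:corner}, these orderings give the first three superdiagonals of every
$r^\sigma$. There are at most $2^{n-4}n^4$ of them, and they are sufficient by
Corollary~\ref{cor:all}.

For the lower bound we construct $2^n$ pairs of matrices, each distinguished by some
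ordering, and show that one ordering distinguishes fewer than $n^4$ of them.

Let $U\subset\{1,\dots,n\}$ have complement $W$. Let $M_+$ be the symmetric matrix
with diagonal entries $-1$ on $U$ and $1$ on $W$, entries $1/3$ on the edges of the
cycle $1,2,\dots,n$, and zeros elsewhere. Let $M_-$ be obtained by changing the sign
on one edge. Up to $\approx$, it does not matter which edge is chosen.

By diagonal dominance, each $M=M_\pm$ is regular, and $-M_U$ and $M_W$ are positive
definite. The matrix $G=M^{[U]}$ is connected and has $G_U=-M_U^{-1}$ and
$G_{W|U}=M_W$, so it is positive definite. We obtain two indecomposable matrices
$A_\pm=G_\pm^{1/2}\Lambda G_\pm^{-1/2}$, with unnormalized Gram matrices $G_\pm$.

All principal minors of $M_+$ and $M_-$ agree, except the determinants, which differ.
Take $\{i,j\}=\{1,2\}$ and $S=W\setminus\{1,2\}$ in \eqref{eq:minors}. By
\eqref{eq:rules}, the ratio there is, up to a fixed sign, a ratio of four minors of
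$M$, exactly one of which is $\det M$. So some ordering distinguishes $A_+$ from
$A_-$.

Now fix $\sigma$ and indices $i$ preceding $j$. Let $S$ and $T$ be the sets of
predecessors of $i$ and $j$. In \eqref{eq:corner} we have $H_{ik}=G^{[S]}_{ik}$, and
$H^{-1}$ is a block of $(G_{T\cup j})^{-1}$. Subtracting $\lambda_j$ from all the
eigenvalues, we obtain
\begin{equation}\label{eq:entry}
(r^\sigma_{ij})^2=\frac{1}{G^{[S]}_{ii}G^{[T]}_{jj}}
\Bigl|\sum_{k\in T\setminus S}(\lambda_k-\lambda_j)\,G^{[S]}_{ik}G^{[T]}_{kj}\Bigr|^2 .
\end{equation}

Let $\Gamma_i$ be the component containing $i$ of the subgraph of the cycle induced
on $(S\triangle U)\cup i$. Define $\Gamma_j$ in the same way from
$(T\triangle U)\cup j$. Each is an arc or the whole cycle. By \eqref{eq:sweep} and
\eqref{eq:rules}, row $i$ of $G^{[S]}$ depends only on the diagonal of $M$ and on the
edges that meet $\Gamma_i$. Likewise, column $j$ of $G^{[T]}$ involves only the
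edges that meet $\Gamma_j$. If some edge meets neither, we may put the sign change on
it, and \eqref{eq:entry} has the same value for $A_+$ and $A_-$.

It remains to count the sets $U$ for which every edge meets $\Gamma_i\cup\Gamma_j$.
There are $\binom n2+1\le n^2/2$ possibilities for $\Gamma_i$. Each determines $U$
on $\Gamma_i\setminus i$ and on the outside neighbours of $\Gamma_i$. If all
remaining vertices lie in $\Gamma_j$, then $U$ is determined except at $i$ and $j$,
which gives at most $2n^2$ sets.

Otherwise some remaining vertex $k$ is outside $\Gamma_j$. Both its neighbours are
outside $\Gamma_i$, so both lie in $\Gamma_j$. Then $\Gamma_j$ consists of all
vertices but $k$, and $U$ is determined by $k$ except at $j$. This gives at most $2n$
sets.

Summing over $i,j$, one ordering distinguishes the pairs of at most
$\binom n2(2n^2+2n)<n^4$ sets $U$. A sufficient set must deal with all $2^n$ of
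them. \qed

\section{Algorithm for matrices in general position}

For $n\ge3$, one ordering leaves $\binom{n-1}2$ independent arguments of a generic
triangular matrix undetermined. We show that one more ordering is almost always
enough. Number the eigenvalues so that the last three are not collinear, unless all
of them are, and put
\begin{equation}
\iota=(1,\dots,n),\qquad \kappa=(n,1,\dots,n-1).
\end{equation}

\begin{theorem}\label{th:two}
Let the eigenvalues be distinct and numbered as above. For Lebesgue almost every
upper triangular $\Delta$ with diagonal $\lambda_1,\dots,\lambda_n$, the following
holds. If $B\in\cM$ satisfies $r^\iota(B)=r^\iota(\Delta)$ and
$r^\kappa(B)=r^\kappa(\Delta)$, then either $B\sim\Delta$, or all the eigenvalues lie
on one line and $B\sim\Delta^\circ$.
\end{theorem}

\textbf{Proof.} After an affine substitution, $\lambda_n=0$, and the eigenvalues are
real if they are collinear. We may take $B$ triangular, with the same diagonal as
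$\Delta$. For $n\le2$ we have $B\approx\Delta$. Let $n\ge3$, put $N=n-1$, and use
induction on $n$.

We shall use a consequence of Sard's theorem.

\smallskip
$(*)$ Let $f$ be a real analytic map from a Euclidean space to $\RR^d$ that has rank
$d$ somewhere. Let $\tilde f$ be a smooth map from an open subset of $\RR^d$ to
$\RR^d$. Then $\tilde f^{-1}(f(x))$ is at most countable for almost every $x$.

\smallskip
Indeed, $f$ is a submersion almost everywhere, so $f(x)$ is almost never a critical
value of $\tilde f$.

\smallskip
\emph{Step 1. The second Schur form.} Write
\begin{equation}
\Delta=\begin{bmatrix}\lambda_1&\rho\\0&C\end{bmatrix},\qquad
Q^*CQ=\begin{bmatrix}0&w\\0&T\end{bmatrix},\qquad
\rho Q=(s_0,s).
\end{equation}
Here $Q$ is unitary, $T$ is upper triangular with diagonal
$\lambda_2,\dots,\lambda_{n-1}$, and the rows $w,s$ are indexed by $1,\dots,N-1$. One
further plane rotation gives the Schur form for $\kappa$:
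\begin{equation}\label{eq:kappa}
\begin{bmatrix}
0&\bar s_0&(\bar s_0s-\bar\lambda_1w)/\gamma\\
0&\lambda_1&(\lambda_1s+s_0w)/\gamma\\
0&0&T
\end{bmatrix},\qquad \gamma=\sqrt{|\lambda_1|^2+|s_0|^2}.
\end{equation}
For fixed $C$, define the linear forms $\ell_j(\rho)=\lambda_1s_j+s_0w_j$ and the
homogeneous quadratic map
\begin{equation}
h_C(\rho)=\bigl(|\rho_1|^2,\dots,|\rho_N|^2,
|\ell_1(\rho)|^2,\dots,|\ell_{N-1}(\rho)|^2\bigr)\in\RR^{2N-1}.
\end{equation}

Let $\Phi(\Delta)\in\RR^{(n-1)^2}$ consist of the squares of the entries of
$r^\iota(\Delta)$ and $r^\kappa(\Delta)$, with the first row of the latter omitted.
This map is real analytic by Lemma~\ref{lem:corner}. It consists of $\Phi(C)$, the
$|\rho_l|^2$ and the $|\ell_j(\rho)|^2/\gamma^2$. The rotation preserves the norm of
each column $(s_j,w_j)^\tp$. Hence the two complete arrays determine
\begin{equation}\label{eq:data}
\Phi(C),\qquad h_C(\rho),\qquad |s_0|,\qquad |s_j|^2+|w_j|^2\quad(1\le j<N).
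\end{equation}

\smallskip
\emph{Step 2. Properties of almost every $C$.} Let $(u_1,\dots,u_{N-1},1)^\tp$ be the
null vector of $C$, and let $C_0$ be the leading block of order $N-1$. Then
\begin{equation}
C=\begin{bmatrix}C_0&-C_0u\\0&0\end{bmatrix},
\end{equation}
and $u$ and the entries of $C_0$ above the diagonal are coordinates for $C$. Almost
always no $u_k$ vanishes, and a diagonal unitary similarity makes them all positive.

Put $x_j=(0,\dots,0,u_j,\dots,u_{N-1},1)^\tp$. The columns $q_0,\dots,q_{N-1}$ of $Q$
may be taken to be positive multiples of
\begin{equation}
x_1,\qquad e_j-u_jx_j/\|x_j\|^2\quad(1\le j<N).
\end{equation}
Thus $Q$ is real, its last row has no zeros, and its first row is
$(Q_{10},Q_{11},0,\dots,0)$ with $Q_{10},Q_{11}>0$.

From $Ce_1=\lambda_2e_1$ we get $w_1=\lambda_2Q_{10}/Q_{11}$. For $j\ge2$, the number
$w_j=q_0^\tp Cq_j$ is a nonconstant complex affine function of $(C_0)_{1j}$. So for
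almost every $C$,
\begin{equation}\label{eq:generic}
w_j/\lambda_1\notin\RR\quad(j\ge2),\qquad
\lambda_1Q_{11}^2+\lambda_2Q_{10}^2\ne0 .
\end{equation}
The second condition excludes at most one value of $Q_{10}=u_1/\|x_1\|$.

Write $\ell_j(\rho)=\sum_l\ell_{jl}\rho_l$. By \eqref{eq:generic}, every $\ell_{j1}$
is nonzero. The common kernel of the $\ell_j$ is spanned by
$(\lambda_1,-w)Q^\tp=q_0^\tp(\lambda_1I-C)$, whose first entry is
$Q_{10}(\lambda_1-\lambda_2)\ne0$. Hence $\det(\ell_{jl})_{l\ge2}\ne0$.

We claim that $h_C$ has rank $2N-1$ somewhere. In polar coordinates, it is enough
that the matrix
\begin{equation}
\frac{\partial|\ell_j|^2}{\partial\arg\rho_l}
=-2\Im\bigl(\overline{\ell_j(\rho)}\,\ell_{jl}\rho_l\bigr),
\qquad 1\le j<N,\quad 2\le l\le N,
\end{equation}
be nonsingular somewhere. Take $\rho_1$ real, and regard its determinant as a
polynomial in $\rho_1$ and the $\rho_l,\bar\rho_l$, $l\ge2$. The coefficient of
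$\rho_1^{N-1}\rho_2\cdots\rho_N$ has modulus
$\prod_j|\ell_{j1}|\cdot|\det(\ell_{jl})_{l\ge2}|\ne0$. This proves the claim.

Replace $\rho$ by $t\rho$ in the map
$\rho\mapsto(|\rho_l|^2,|\ell_j|^2/\gamma^2)$, divide by $t^2$, and let $t\to0$. The
result converges, with its derivatives, to $h_C$ with some coordinates divided by
$|\lambda_1|^2$. So this map also has rank $2N-1$ somewhere. Since
$(N-1)^2+2N-1=N^2$, induction from order $2$ shows that $\Phi$ is a submersion almost
everywhere, in every order.

\smallskip
\emph{Step 3. Recovering $C$.} Mark the quantities belonging to $B$ with a tilde.
Apply $(*)$ to $\Phi$ and to its restriction to matrices of order $N$ with positive
superdiagonal, which have $(N-1)^2$ real parameters. For almost every $C$, there are
at most countably many $\tilde C$, up to $\approx$, with $\Phi(\tilde C)=\Phi(C)$.
Fix such a $C$ that also satisfies Step~2 and the induction hypothesis.

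Fix one of these $\tilde C$, and suppose that $|\tilde w_j|\ne|w_j|$ for some $j$.
Let $Z$ be the set of $\rho$ for which some $\tilde\rho$ gives the same data
\eqref{eq:data}. This set is closed. By $(*)$, for almost every $\rho$ the equation
$h_{\tilde C}(\tilde\rho)=h_C(\rho)$ has at most countably many solutions up to a
unimodular factor, which we fix by $\tilde\rho_1>0$. The solutions for $t\rho$,
$t>0$, are their multiples by $t$. So $t\rho\in Z$ requires
\begin{equation}
t^2\bigl(|s_j|^2-|\tilde s_j|^2\bigr)=|\tilde w_j|^2-|w_j|^2\ne0
\end{equation}
for one of them. Almost every ray thus meets $Z$ in a countable set, and $Z$ is null.

Consequently, for almost every $\rho$, each admissible $B$ has $|\tilde w_j|=|w_j|$
for all $j$. Together with $\Phi(\tilde C)=\Phi(C)$, this says that $C$ and
$\tilde C$ have the same two arrays of moduli. By induction, $\tilde C\approx C$,
or else all $n$ eigenvalues are real and $\tilde C\approx\overline C$. In the latter
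case we replace $B$ by $\overline B=B^\circ$, which has the same moduli. So we may
assume that $\tilde C=C$.

\smallskip
\emph{Step 4. Recovering $\rho$.} Multiplying $\rho$ and $\tilde\rho$ by unimodular
factors, we arrange that $\tilde s_0=s_0>0$. The data \eqref{eq:data} give $|s_j|$
and $|s_j+s_0\zeta_j|$, where $\zeta_j=w_j/\lambda_1\ne0$. Hence there is a set $J$
such that $\tilde s_j=s_j$ for $j\notin J$ and
$\tilde s_j=(\zeta_j/\bar\zeta_j)\bar s_j$ for $j\in J$. The equality
$|\tilde\rho_N|=|\rho_N|$ reads
\begin{equation}\label{eq:last}
\Bigl|\sum_{j=0}^{N-1}Q_{Nj}\tilde s_j\Bigr|^2
=\Bigl|\sum_{j=0}^{N-1}Q_{Nj}s_j\Bigr|^2 .
\end{equation}
For each $J$, this polynomial equation holds either on a null set or identically.
We discard the null sets.

If \eqref{eq:last} is an identity, its terms linear in $s_0$ show that $\zeta_j$ is
real for $j\in J$. By Step~2, either $J$ is empty and $B=\Delta$, or $J=\{1\}$ and
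$\lambda_2/\lambda_1$ is real. For $N\ge3$ the second case is impossible, as the
terms involving both $s_1$ and $s_2$ differ. For $N=2$ it means that the three
eigenvalues are collinear, hence real. Then $C$ is real and $\tilde\rho=\bar\rho$, so
$B=\overline\Delta=\Delta^\circ$.

Finally, the exceptional matrices $\Delta$ form a measurable set, being the
projection of a $\sigma$-compact set of pairs $(\Delta,B)$. It is null by Fubini's
theorem. \qed

\medskip
This gives the following test for two matrices $A,B\in\cM$.

(i) Number the eigenvalues as above, and compute Schur forms of $A$ and $B$ for this
ordering.

(ii) In each form, move the last eigenvalue to the first place. This takes $n-1$
plane rotations as in \eqref{eq:kappa}, or $O(n^2)$ operations.

(iii) Compare the moduli of corresponding entries in both pairs of forms.

Any difference proves that $A\not\sim B$. If there is none, and the Schur form of $A$
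is outside the null set of Theorem~\ref{th:two}, then $B\sim A$ or, for collinear
eigenvalues, possibly $B\sim A^\circ$. No genericity is required of $B$.

\section{Numerical stability}

By Lemma~\ref{lem:corner}, the arrays $r^\sigma$ are continuous on $\cM$, including
at matrices where an entry of a Schur form vanishes. These are the matrices at which
a normalization of arguments can jump; see~\cite{Nesterenko}, and~\cite{Paulsen} for
the general obstruction to continuous canonical forms. There is also a converse.

\begin{corollary}
Let the eigenvalues be distinct, with no three collinear, and let
$A,A_1,A_2,\ldots\in\cM$. Then $r^\sigma(A_k)\to r^\sigma(A)$ for every $\sigma$ if
and only if $\min_U\|UA_kU^*-A\|\to0$, where $U$ runs over the unitary matrices.
\end{corollary}

\textbf{Proof.} One direction is continuity. For the other, the moduli and the
eigenvalues give the Frobenius norm, so the $A_k$ are bounded. The set $\cM$ is
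closed, and every limit point of the sequence has the same moduli as $A$. By
Corollary~\ref{cor:all}, it is unitarily similar to $A$. \qed

\medskip
This statement is qualitative. We do not estimate a condition number, either for
this recovery or for the test with two orderings.

Several ideas used above come from other work. Splitting a matrix at a cut into
$M_{X\cup y}$ and $M_{Y\cup x}$ is the inductive device of~\cite{CGGR}.
Lemma~\ref{lem:move} is an analogue of Bixby's theorem that every element of a
connected nonbinary matroid lies in a four-point line minor~\cite{Bixby}. The fact
that the sign of a chordless cycle is visible only in minors containing the whole
cycle, which underlies Theorem~\ref{th:number}, is familiar from the learning of
determinantal processes~\cite{UBMR}.

\end{document}
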